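\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\P{{\mathrm P}}
\def\E{{\mathrm E}}
\def\PP{{\mathbb P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\allowdisplaybreaks

\begin{document}

\title{When is imputation all you need?\\
The efficiency boundary and minimax exponent of regression imputation with learned features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression imputation fits an outcome regression within each treatment arm and averages its predictions over the other arm. With least squares on a fixed sieve, it can estimate the average treatment effect efficiently without a propensity model. This paper determines how much of that property survives when the features must be learned. We assume unconfoundedness, overlap and bounded outcomes, and allow any covariate distribution on $[0,1]^d$. The outcome regressions and the propensity score are H\"older functions, of orders $s_m$ and $s_e$, of $t$ unknown features. The feature maps range over a known smooth finite-dimensional family that includes linear indices. Put $S=s_m+s_e$. Apart from boundary cases, some imputation estimator is uniformly efficient if and only if $S>d/2$, or both $S>t/2$ and $s_e>t/4$. For unrestricted estimators the condition is only $S>t/2$. When $d\ge t+2(s_m-s_e)$, the minimax exponent of imputation is exactly $\min\{1/2,\,S/t,\,2S/(4s_m+t)\}$. The last term comes from the nonparametric testing rate. It limits every learner trained within arms, including neural networks of any size. The exponent is attained by a randomized least-squares gradient method that knows $s_m$ and $s_e$ and never estimates the propensity score.
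\end{abstract}

\section{Introduction}

The most direct estimator of an average treatment effect (ATE) predicts each missing potential outcome from the units in which that outcome is observed. It needs only a regression method. Augmented inverse-probability weighting (Robins et al., 1994) and double machine learning (Chernozhukov et al., 2018) also fit the treatment assignment, and use the second fit to remove the bias of the first.

For linear least squares the second fit can be redundant (Imbens et al., 2005; Robins et al., 2007). Han and Ding (2026) trace this to the normal equations. A sieve regression implicitly projects the inverse propensity score onto the sieve, and this projection delivers balance, double robustness and efficiency. They suggest that imputation with a sufficiently flexible regression may be all that causal estimation requires, and ask when the principle extends to deep networks and transformers.

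The attraction of such learners is that they can discover a few relevant features among many covariates. This is also where the sieve argument stops. A fixed sieve covers the features of the propensity score in advance, at the price of the curse of dimensionality. A learner that chooses its features must do so from one arm, whereas the propensity score describes the difference between the two arms.

We answer the question in a minimax sense, by optimizing over all learners. Suppose that the outcome regressions and the propensity score have the form $g\circ h$. Here $h$ is an unknown map from $d$ covariates to $t$ features, taken from a smooth finite-dimensional family that includes linear indices, and $g$ is H\"older of order $s_m$ or $s_e$. Each function may have its own $h$. Outcomes are bounded, unconfoundedness and overlap hold, and the covariate distribution is arbitrary. With $S=s_m+s_e$, we prove the following.
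\begin{enumerate}[itemsep=-.3ex,label=(\roman*)]
\item If $S>d/2$, or if $S>t/2$ and $s_e>t/4$, some imputation estimator is uniformly efficient.
\item If $S<t/2$, or if $S<d/2$ and $s_e<t/4$, no imputation estimator is uniformly root-$n$ consistent.
\item If $d\ge t+2(s_m-s_e)$, the minimax exponent of imputation is $\min\{1/2,S/t,2S/(4s_m+t)\}$.
\item The minimax exponent over all estimators is $\min\{1/2,S/t\}$, and efficiency is possible whenever $S>t/2$.
\end{enumerate}
Thus, when $s_e>t/4$, imputation loses nothing. It reaches the same threshold as the best unrestricted estimator in every ambient dimension. When $s_e<t/4$ and $t/2<S<d/2$, the ATE can be estimated efficiently, yet every imputation estimator loses a power of $n$.

The constant $1/4$ has a simple origin. A learner need not \emph{estimate} a component of the outcome regression in order to protect against the bias it causes. It only needs to \emph{detect} that component, after which it can undersmooth in the corresponding direction. A component spread over $K$ basis functions is detectable above the amplitude $K^{1/4}/\sqrt n$. The propensity score can have amplitude $K^{-s_e/t}$ on the same functions. For large $K$, the product of the two amplitudes is below $n^{-1/2}$ when $s_e>t/4$ and above it when $s_e<t/4$.

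\subsection{Other related work}

Three lines of work are closest to ours. The first concerns \emph{minimal smoothness}. Over H\"older classes in $d$ variables, $S\ge d/2$ is necessary for root-$n$ estimation (Robins et al., 2009). Liu et al.\ (2017) attain efficiency for $S>d/2$ with higher-order influence functions, when the covariate density is bounded above and below. Newey and Robins (2018) show that spline plug-in estimators do so in special cases. The threshold $S>d/2$ in (i) is this classical one. The lower bound in (iv) is a rescaled version of the moment-matching arguments of Wu and Yang (2016) and Zeng et al.\ (2024), and we include a short proof for completeness.

The second concerns \emph{inference with feature-learning regressions}. Farrell et al.\ (2021) use deep networks inside an orthogonal score. With the regression rates $n^{-s/(2s+t)}$, the usual product-rate condition for such scores reads $s_ms_e>t^2/4$, which is stronger than $S>t/2$. Hirshberg and Wager (2021) and Gu et al.\ (2026) avoid rate conditions on the propensity score by computing balancing weights. For ReLU networks over compositional classes, the bound of Gu et al.\ is of order $n^{-1/2}$ once the outcome smoothness exceeds the intrinsic dimension. All of these methods correct the regression using the covariates of both arms. Result (ii) identifies a region in which some such use is unavoidable. It is known that selecting controls from the outcome equation alone can miss weak confounders (Belloni et al., 2014). Our lower bound shows when this defect is shared by every learner.

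The third concerns \emph{one fit that serves many functionals}. Bickel and Ritov (2003) study this plug-in property for nonparametric estimators. Kim et al.\ (2022) show that multicalibrated predictors can compete with propensity weighting on unseen target populations, and Hu et al.\ (2022) study the sample complexity of being accurate against all test functions simultaneously. Our lower bound has to cover more procedures. An imputation learner need only succeed for the true propensity score, and it may return a wildly inaccurate function as long as the average of its predictions is right.

Several tools are borrowed. The detection threshold is that of nonparametric testing (Ingster and Suslina, 2003). Our learner uses iterate averaging (Polyak and Juditsky, 1992; Bach and Moulines, 2013), a clipped update of GLM-tron type (Kakade et al., 2011), second-order tests of bias (Liu et al., 2020), and multiplicative weights (Freund and Schapire, 1999).

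\subsection{Paper organization}

Section~\ref{sec:setup} defines the model and the class of imputation estimators. Section~\ref{sec:main} states the lower bounds, the guarantee for the learner, and the main theorems. Section~\ref{sec:disc} discusses their scope. Proofs are in Section~\ref{sec:proofs}.

\section{Setup and imputation with learned features}\label{sec:setup}

\subsection{Causal setup}

\begin{assumption}[Sampling, unconfoundedness and overlap]\label{ass:causal}
The vectors $(X_i,W_i,Y_i(0),Y_i(1))$, $1\le i\le n$, are independent copies of $(X,W,Y(0),Y(1))$, which takes values in $[0,1]^d\times\{0,1\}\times[-1,1]^2$. The potential outcomes are independent of $W$ given $X$. The propensity score $e(x):=\P(W=1\mid X=x)$ lies in $[c_e,1-c_e]$ for a fixed $c_e\in(0,1/2)$.
\end{assumption}

We observe $Z_i=(X_i,W_i,Y_i)$ with $Y_i=Y_i(W_i)$, and the target is $\tau:=\E\{Y(1)-Y(0)\}$. In the notation of Han and Ding (2026), for $\omega\in\{0,1\}$ let
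\[
\delta_\omega:=\mathbf 1(W=\omega),\quad
\pi_\omega(x):=\E(\delta_\omega\mid X=x),\quad
\rho_\omega:=\frac{1-\pi_\omega}{\pi_\omega},\quad
m_\omega(x):=\E\{Y(\omega)\mid X=x\}.
\]
Write $\PP_n$ for the empirical measure. The efficient influence function (Hahn, 1998) is
\[
\psi:=g_1-g_0-\tau,\qquad
g_\omega(Z):=m_\omega(X)+\frac{\delta_\omega}{\pi_\omega(X)}\{Y-m_\omega(X)\}.
\]

\subsection{The feature model}

Fix integers $1\le t\le d$.

\begin{assumption}[Feature maps]\label{ass:features}
$\cH$ is a known family of infinitely differentiable maps from $[0,1]^d$ to $[0,1]^t$ with the following properties.
\begin{enumerate}[itemsep=-.3ex,label=(\roman*)]
\item The partial derivatives of each fixed order are bounded uniformly over $\cH$.
\item For some constant $C$ and all $\eta\in(0,1)$, at most $(C/\eta)^C$ supremum-norm balls of radius $\eta$ are needed to cover $\cH$.
\item For every $v\in[0,1]^{d-t}$, $\cH$ contains the linear map
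\[
h_v(x):=d^{-1}\Big(x_1+\sum_{j=1}^{d-t}v_jx_{t+j},\;x_2,\ldots,x_t\Big).
\]
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) hold for any family $h_\vartheta(x)$ that is jointly smooth in $(\vartheta,x)$, with $\vartheta$ in a compact Euclidean set. Examples are multi-index models, and networks of fixed architecture with smooth layers and bounded weights. Condition (iii) is used only for the lower bounds. Assumption~\ref{ass:features} is in force throughout.

Let $\|\cdot\|_{C^s}$ be the H\"older norm of order $s>0$. Fix $C_0\ge1$ and put
\[
\cF(s):=\{g\circ h:\ h\in\cH,\ g:[0,1]^t\to\mathbb R,\ \|g\|_{C^s}\le C_0\}.
\]
For $s_m,s_e>0$, the model $\cP$ consists of all laws that satisfy Assumption~\ref{ass:causal} and have $m_0,m_1\in\cF(s_m)$ and $e=g\circ h\in\cF(s_e)$ with $c_e\le g\le1-c_e$. The distribution of $X$ is unrestricted. We write $S:=s_m+s_e$.

\subsection{Imputation estimators}

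\begin{definition}\label{def:imp}
An \emph{imputation estimator} is a statistic $\widehat\tau=\widehat\mu_1-\widehat\mu_0$ with
\[
\widehat\mu_\omega=\PP_n\{\delta_\omega Y+(1-\delta_\omega)\widehat m_\omega(X)\},
\]
where $\widehat m_\omega(x)$ is any measurable function of $x$, the data $\{(X_i,Y_i):W_i=\omega\}$, the vector $(W_1,\ldots,W_n)$, and an independent random seed.
\end{definition}

The learner may have any architecture, loss or computational cost, and it may know $\cP$. It may not see the covariates or outcomes of the other arm. Some restriction of this kind is needed for the question to have content, since otherwise any estimator could be rewritten as an imputation estimator by adding a constant to $\widehat m_1$. Sieve imputation satisfies Definition~\ref{def:imp}. Pooled fits, and regressions on an estimated inverse propensity score (Bang and Robins, 2005), generally do not.

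All stochastic orders in this paper are uniform over the model. We call $\widehat\tau$ \emph{efficient} if
\[
\widehat\tau-\tau=\PP_n\psi+o_\P(n^{-1/2}).
\]
The \emph{minimax exponent} $\kappa_{\rm imp}$ is the supremum of those $\kappa$ for which some imputation estimator satisfies $\widehat\tau-\tau=O_\P(n^{-\kappa})$. The exponent $\kappa_{\rm all}$ is defined in the same way over all, possibly randomized, estimators.

\section{Main results}\label{sec:main}

\subsection{Lower bounds}

The first bound is specific to imputation.

\begin{proposition}[A lower bound for every learner]\label{prop:lowimp}
Suppose that $s_e<t/4$ and $S<d/2$. There is $c>0$ such that, for all large $n$, every imputation estimator satisfies
\[
\sup_{\P\in\cP}\P\Big(|\widehat\tau-\tau|\ge c\,n^{-2S/\min(4s_m+t,\;2S+d)}\Big)\ge\frac18 .
\]
\end{proposition}

The least favorable laws are benign. The treated covariates are uniform, the propensity score is close to $1/2$, and the outcome regression and the propensity score share the same linear features. The treated data do not reveal those features. Undersmoothing in all directions at once is not a remedy, because the predictions then become too noisy for their average over the controls to be accurate.

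The second bound applies to all estimators. Its proof uses discrete covariate distributions.

\begin{proposition}\label{prop:lowall}
We have $\kappa_{\rm all}\le\min(1/2,S/t)$.
\end{proposition}

\subsection{Implicit weighting with learned features}\label{sec:reg}

We state the upper bound for a generic regression problem. Let $(X_i,A_i,U_i)$, $1\le i\le n$, be independent copies of $(X,A,U)\in[0,1]^d\times\{0,1\}\times[-1,1]$, where almost surely
\begin{equation}\label{eq:reg}
\E(A\mid X)\ge c_e,\qquad \E(U\mid X)=m(X)\E(A\mid X),\qquad |m(X)|\le1 .
\end{equation}
Put $\varepsilon:=U-Am(X)$, $\ip fg:=\E\{Af(X)g(X)\}$ and $\|f\|^2:=\ip ff$. For random functions, the inner product integrates over a fresh observation only. Imputation corresponds to $(A,U)=(\delta_\omega,\delta_\omega Y)$. Define
\[
\kappa(s,s'):=\min\Big\{\frac12,\ \frac{s+s'}{t},\ \frac{2(s+s')}{4s+t}\Big\}.
\]

\begin{proposition}[Implicit weighting]\label{prop:learner}
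Fix $s,s'>0$. There is a randomized learner $\widehat m$, which uses $X_i$ only when $(A_i,U_i)\ne(0,0)$, with the following properties. Uniformly over $a\in\cF(s')$ and over the laws \eqref{eq:reg} with $m\in\cF(s)$, we have $\|\widehat m-m\|=o_\P(1)$ and
\begin{equation}\label{eq:implicit}
\ip a{\widehat m-m}=\PP_n\{a(X)\varepsilon\}+o_\P(n^{-\kappa})
\end{equation}
for every $\kappa<\kappa(s,s')$. If $s+s'>d/2$, or if $s+s'>t/2$ and $s'>t/4$, the learner can be chosen so that \eqref{eq:implicit} holds with $\kappa=1/2$.
\end{proposition}

The learner does not know $a$. With $a=\rho_\omega$, equation \eqref{eq:implicit} says that its predictions already contain the inverse-probability correction.

The construction has two parts. The first is a stochastic gradient method for squared loss. It has a product bias, as in Theorem~3.1 of Han and Ding (2026), and its variance is controlled without eigenvalue conditions or bounded implicit weights. This is achieved by recording the clipping corrections of a pilot run and replaying them on fresh data, so that the final run is linear and its mean is bounded.

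The second part chooses the features. Since the learner cannot find the features of the propensity score, it maintains a probability distribution over all candidates and includes each candidate with a small weight. It tests the bias of the resulting fit against every candidate, and doubles the weight of those for which bias is detected. Any fixed candidate is then protected in almost all rounds, so a randomly chosen round protects the true one.

\subsection{The efficiency boundary and the minimax exponent}

\begin{theorem}[Imputation]\label{thm:imp}
The following statements hold in the model $\cP$.
\begin{enumerate}[itemsep=-.3ex,label=(\roman*)]
\item If $S>d/2$, or if $S>t/2$ and $s_e>t/4$, there is an efficient imputation estimator.
\item If $S<t/2$, or if $S<d/2$ and $s_e<t/4$, then $\kappa_{\rm imp}<1/2$.
\item If $d\ge t+2(s_m-s_e)$, then
\[
\kappa_{\rm imp}=\min\Big\{\frac12,\ \frac St,\ \frac{2S}{4s_m+t}\Big\}.
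\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Unrestricted estimators]\label{thm:all}
In the model $\cP$, we have $\kappa_{\rm all}=\min(1/2,S/t)$. If $S>t/2$, there is an efficient estimator.
\end{theorem}

\begin{remark}
Take $t=5$ features, a Lipschitz propensity score, $s_m=2$ and any $d\ge7$. Efficient estimation is possible, but $\kappa_{\rm imp}=6/13$. With $t=3$ and the same smoothness, efficient imputation is possible for every $d$. When $d\ge2t$ and $s_m=t/2$, efficient estimation is possible for every $s_e>0$, while $\kappa_{\rm imp}\to1/3$ as $s_e\to0$.
\end{remark}

\section{Discussion}\label{sec:disc}

The principle proposed by Han and Ding (2026) extends well beyond fixed sieves. In the model studied here, a regression trained on one arm can be protected against a propensity score whose features it never learns, and it can escape the curse of dimensionality in doing so. The principle also has a limit that no improvement in regression methods can remove. For $s_e<t/4$ and any fixed $s_m$, imputation fails to be root-$n$ consistent once $d>2S$. This conclusion passes to every model that contains $\cP$, including richer compositional classes.

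Three qualifications are in order. First, the lower bounds concern uniform performance. They do not exclude efficiency at each fixed law. Second, the learner in Proposition~\ref{prop:learner} establishes attainability and is not a practical recommendation. It uses the smoothness orders and searches a net of $\cH$ of polynomial size. We do not claim that ordinary end-to-end training of a network has the same property. Third, we have not settled efficiency on the boundary between parts (i) and (ii) of Theorem~\ref{thm:imp}, and we have not determined $\kappa_{\rm imp}$ in all cases with $d<t+2(s_m-s_e)$.

\section{Proofs}\label{sec:proofs}

Constants $c,C>0$ depend only on the fixed quantities that define the model, and $n$ is taken large. We write $x\lesssim y$ for $x\le Cy$, and $x\lessapprox y$ for $x\le C(\log n)^Cy$. The Euclidean norm is $|\cdot|$.

\subsection{Proof of Proposition~\ref{prop:lowimp}}

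\begin{proof}
In this proof, integrals and $\|\cdot\|_2$ refer to Lebesgue measure on unit cubes. We fix a small constant $\eta>0$. No implied constant depends on $\eta$.

\medskip\noindent\emph{Step 1: the hypotheses.}
Put
\[
q=d-t,\quad L=\big\lceil n^{2/\min(4s_m+t,\,2S+d)}\big\rceil,\quad K=L^t,\quad a_m=\eta L^{-s_m},\quad a_e=\eta L^{-s_e}.
\]
Since $n\le L^{2s_m+t/2}$ and $n^2\le L^{2S+d}\le L^{2d}$,
\begin{equation}\label{eq:sizes}
na_m^2\le\eta^2\sqrt K,\qquad na_e^2(1+na_m^2)\le2\eta^2L^d .
\end{equation}
Choose a real $\chi_0\in C_c^\infty((0,1)^t)$ such that $\chi:=\partial_1^{q+1}\chi_0$ has $\|\chi\|_2=1$. For $b\in\mathbb C^K$, let $G_b$ be the function with period one in each coordinate that is given on $[0,1]^t$ by
\[
G_b(z)=\sqrt K\sum_{k\in\{0,\ldots,L-1\}^t}b_k\,\chi(Lz-k).
\]
Then $\|G_b\|_2=|b|$. Let $z_v:=d\cdot h_v$. If $X$ is uniform, then $z_v(X)$ is uniform modulo one.

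Draw $v$ uniformly from $[0,1]^q$ and, independently, $\sigma$ uniformly from $\{-1,1\}^K$. Set $\xi:=G_{\sigma/\sqrt K}\circ z_v$, so that $\int\xi=0$, $\int\xi^2=1$ and $|\xi|\le C$. For $\iota\in\{0,1\}$, define a law $\P^\iota_{v,\sigma}$ as follows. The treatment $W$ is a fair coin. The covariate $X$ is uniform given $W=1$, and has density $1+\iota a_e\xi$ given $W=0$. Finally $Y(0)=0$, and $Y(1)\in\{-1,1\}$ has mean $a_m\xi(X)$ given $(X,W)$. Under this law,
\[
m_1=a_m\xi,\qquad e=\frac1{2+\iota a_e\xi},\qquad \tau=\iota\tau_1,\quad\text{where }\tau_1:=\frac{a_ma_e}2 .
\]
As functions of $h_v$, the regression $m_1$ has $C^{s_m}$ norm $O(\eta)$ and $e-1/2$ has $C^{s_e}$ norm $O(\eta)$. For small $\eta$, these laws therefore lie in $\cP$, and so do the laws obtained by negating $Y(1)$.

\medskip\noindent\emph{Step 2: a fixed function is nearly orthogonal to most directions.}
For a complex function $F$ with $\|F\|_2=1$, let $N_v(F):=\sup_{|b|=1}|\int (G_b\circ z_v)F|$. We claim that
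\begin{equation}\label{eq:radon}
\E_v N_v(F)^2\lesssim L^{-q}.
\end{equation}
This is immediate if $q=0$. Otherwise fix $|b|=1$ and expand $G_b(z_1,y)=\sum_{j\ne0}G_{b,j}(y)\exp(2\pi\mathrm ijz_1)$. There is no term $j=0$ because $\chi$ is a derivative in its first argument. Moreover, $G_b=L^{-q}\partial_1^q\widetilde G$ for a periodic $\widetilde G$ with $\|\widetilde G\|_2\lesssim1$. Hence $\sum_{j\ne0}|j|^{-2q}\|G_{b,j}\|_2^2\lesssim L^{-2q}$, and Cauchy--Schwarz gives $\sum_{j\ne0}|j|^{-q}\|G_{b,j}\|_2^2\lesssim L^{-q}$.

Write $x=(x_1,y,x')$ with $x'\in[0,1]^q$, and put
\[
\widehat F_j(y,w):=\iint F(x_1,y,x')\exp\{2\pi\mathrm i(jx_1+w^\top x')\}\,dx_1\,dx',\qquad w\in\mathbb R^q .
\]
Then $\int(G_b\circ z_v)F=\sum_{j\ne0}\int G_{b,j}(y)\widehat F_j(y,jv)\,dy$, and so
\[
N_v(F)^2\lesssim L^{-q}\sum_{j\ne0}|j|^q\,\|\widehat F_j(\cdot,jv)\|_2^2 .
\]
Integrate over $v$ and substitute $w=jv$. The integral of the sum is at most $\sum_j\int_{\mathbb R^q}\|\widehat F_j(\cdot,w)\|_2^2\,dw$, which equals one by the Parseval and Plancherel identities. This proves \eqref{eq:radon}.

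\medskip\noindent\emph{Step 3: functions fitted to the treated data.}
Condition on $(W_1,\ldots,W_n)$ and the seed. Let $D$ be the treated data, with $n_1\le n$ observations. Its law $Q_{v,\sigma}$ does not depend on $\iota$. Let $F$ be any function with $\|F\|_2=1$ that is computed from $D$. We claim that, under the joint law of $(v,\sigma,D)$,
\begin{equation}\label{eq:orth}
na_e^2\Big|\int\xi F\Big|^2\le2\eta\qquad\text{with probability }1-O(\sqrt\eta).
\end{equation}

Let $Q_v:=\E_\sigma Q_{v,\sigma}$, and let $Q_*$ be the law of $D$ when $a_m$ is replaced by zero. With $\sigma'$ an independent copy of $\sigma$,
\[
\E_{Q_*}\Big(\frac{dQ_v}{dQ_*}\Big)^2
=\E\Big(1+\frac{a_m^2\sigma^\top\sigma'}K\Big)^{n_1}
\le\exp\Big(\frac{n^2a_m^4}{2K}\Big)\le\exp(\eta^4/2).
\]
Thus $Q_v$ and $Q_*$ are within $O(\eta^2)$ in total variation. Under $Q_*$, the function $F$ is independent of $v$. By \eqref{eq:radon} and Markov's inequality, $N_v(F)^2\le L^{-q}/\sqrt\eta$ with probability $1-O(\sqrt\eta)$ under the joint law.

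Next, $b\mapsto\int(G_b\circ z_v)F$ is linear, so $\int\xi F=K^{-1/2}N_v(F)\,\sigma^\top w$ for a complex unit vector $w$ that depends only on $(v,D)$. Let $w'$ be its real or imaginary part. If $\sigma$ and $D\sim Q_*$ are independent, sub-Gaussianity gives $\E\exp\{(\sigma^\top w')^2/4\}\le\sqrt2$. Given $v$, the Kullback--Leibler divergence of the actual law of $(\sigma,D)$ from this product law is $\E_\sigma{\rm KL}(Q_{v,\sigma},Q_*)\le na_m^2$. The entropy inequality $\E_Qf\le{\rm KL}(Q,Q')+\log\E_{Q'}\exp(f)$ now yields $\E|\sigma^\top w|^2\lesssim1+na_m^2$.

Hence $|\sigma^\top w|^2\le(1+na_m^2)/\sqrt\eta$ with probability $1-O(\sqrt\eta)$. On the intersection of the two events, $|\int\xi F|^2\le(1+na_m^2)/(\eta L^d)$. Together with \eqref{eq:sizes}, this proves \eqref{eq:orth}.

\medskip\noindent\emph{Step 4: removing the control regression.}
Let $p_0:=\sup_{\P\in\cP}\P(|\widehat\tau-\tau|>\tau_1/3)$. Recompute the estimator with all treated outcomes negated and the same seed, and call the result $\widehat\tau^-$. This does not change $\widehat m_0$, so
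\[
\widetilde\tau:=\frac{\widehat\tau-\widehat\tau^-}2=\frac1n\sum_{i:W_i=1}Y_i+\sum_{i:W_i=0}f(X_i)
\]
for a function $f$ computed from $D$, the assignments and the seed. Negating $Y(1)$ negates $\tau$. Therefore $|\widetilde\tau-\iota\tau_1|\le\tau_1/3$ with probability at least $1-2p_0$ under every $\P^\iota_{v,\sigma}$. Let $\E^\iota$ denote expectation under the mixture over $(v,\sigma)$. Since $\cos(\pi/3)=1/2$,
\begin{equation}\label{eq:cos}
\E^0\cos(\pi\widetilde\tau/\tau_1)-\E^1\cos(\pi\widetilde\tau/\tau_1)\ge1-6p_0 .
\end{equation}

\medskip\noindent\emph{Step 5: comparing characteristic functions.}
Put
\[
\Gamma:=\exp(\mathrm i\pi f/\tau_1),\qquad \mu:=\int\Gamma,\qquad y:=\|\Gamma-\mu\|_2=(1-|\mu|^2)^{1/2},
\]
and write $\Gamma-\mu=yF$ with $\|F\|_2=1$. Then $\int\Gamma(1+a_e\xi)=\mu+\mu'$, where $\mu':=a_ey\int\xi F$. Let $N$ be the number of controls. Given $(v,\sigma,D)$, the assignments and the seed, the two conditional expectations of $\exp(\mathrm i\pi\widetilde\tau/\tau_1)$ differ by a number of modulus $|(\mu+\mu')^N-\mu^N|$. This is zero if $N=0$.

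For $N\ge1$, put $x=\sqrt Ny$. On the event in \eqref{eq:orth} we have $N|\mu'|\le\sqrt{2\eta}\,x\le x$. Since $|\mu|\le1-y^2/2$,
\[
|(\mu+\mu')^N-\mu^N|\le N|\mu'|(|\mu|+|\mu'|)^{N-1}
\le\sqrt{2\eta}\,x\exp\Big(x-\frac{x^2}2+\frac12\Big)\lesssim\sqrt\eta .
\]
Off that event the difference is at most two. The conditioning variables have the same law for both values of $\iota$, so the left side of \eqref{eq:cos} is $O(\sqrt\eta)$. For small $\eta$ this forces $p_0\ge1/8$. Finally, $\tau_1=\eta^2L^{-S}/2$ has the asserted order.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lowall}}

\begin{proof}
The submodel with constant $m_1$ and $e$ gives $\kappa_{\rm all}\le1/2$. For the other bound, fix $\eta>0$ and put $M=\lceil n^{1+\eta}\rceil$ and $k_0=\lceil1/\eta\rceil+1$.

Take distinct $y_1,\ldots,y_{k_0}\in(0,1]$ and solve the Vandermonde system $\sum_i\nu_iy_i^k=\mathbf 1(k=1)$, $1\le k\le k_0$. Let $(\Lambda,\varsigma)$ equal $(y_i,\operatorname{sign}\nu_i)$ with probability proportional to $|\nu_i|$. Then
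\begin{equation}\label{eq:moments}
\E(\varsigma\Lambda)>0,\qquad \E(\varsigma\Lambda^k)=0\quad(2\le k\le k_0).
\end{equation}
Choose points $x_{j,+},x_{j,-},x_{j,0}$, $1\le j\le M$, whose images under $h_0$ are $cM^{-1/t}$ apart. Draw independent copies $(\Lambda_j,\varsigma_j)$ and independent uniform signs $\sigma_j$. With $a_m=c'M^{-s_m/t}$ and $a_e=c'M^{-s_e/t}$, set
\begin{gather*}
\P(X=x_{j,\pm},W=1)=\frac{\Lambda_j}{4M},\qquad
\P(X=x_{j,\pm},W=0)=\frac{\Lambda_j(1\pm a_e\sigma_j)}{4M},\\
\P(X=x_{j,0},W=\omega)=\frac{1-\Lambda_j}{2M}.
\end{gather*}
Let $Y(0)=0$ and $Y(1)\in\{-1,1\}$. Under hypothesis $\iota\in\{-1,1\}$, let $m_1(x_{j,\pm})=\pm\iota a_m\varsigma_j\sigma_j$ and $m_1(x_{j,0})=0$. For small $c'$, interpolating $m_1$ and $e-1/2$ by disjoint smooth bumps shows that these laws lie in $\cP$. By the law of large numbers,
\[
\tau=\frac{\iota a_ma_e}{2M}\sum_j\varsigma_j\Lambda_j=\frac{\iota a_ma_e}2\{\E(\varsigma\Lambda)+o_\P(1)\}.
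\]

Each group $j$ has mass $1/M$. The probability that some group receives more than $k_0$ observations is at most $M(n/M)^{k_0+1}\to0$. Given the group labels, the groups are independent under either mixture. Consider a group with $k\le k_0$ observations, of which $i$ lie at $x_{j,\pm}$. After averaging over $\sigma_j$, its likelihood has the form
\[
\Lambda_j^i(1-\Lambda_j)^{k-i}(b_0+\iota\varsigma_jb_1),
\]
where $b_0,b_1$ do not depend on $(\iota,\Lambda_j,\varsigma_j)$. If $i\le1$, then $b_1=0$ because $\E\sigma_j=0$. If $i\ge2$, the term involving $\iota$ has mean zero by \eqref{eq:moments}. The two mixtures are thus within $o(1)$ in total variation, and no estimator has error $o_\P(a_ma_e)$. Hence $\kappa_{\rm all}\le(1+\eta)S/t$ for every $\eta>0$.
\end{proof}

\subsection{A lemma on stochastic gradient descent}

We work in the setting of Section~\ref{sec:reg}. Put
\[
\ell=\lceil\log n\rceil,\qquad B=\lfloor n/\ell^5\rfloor,\qquad\gamma=\ell^{-2},\qquad\lambda=(B\gamma)^{-1},
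\]
so that $1/n\le\lambda\lessapprox1/n$. Divide the sample into blocks of size $B$, and write $\PP_B$ for the empirical measure of a block. By overlap, $\E f(X)^2\lesssim\|f\|^2$ for every $f$.

Let $V$ be a nonrandom feature vector on $[0,1]^d$ with $|V|\le1$ and Lipschitz constant at most $n^C$. Define
\[
\Sigma:=\E\{AV(X)V(X)^\top\},\qquad \Delta(f)^2:=\inf_\beta\big\{\|f-V^\top\beta\|^2+\lambda|\beta|^2\big\}.
\]
A \emph{pilot} run on one block starts from $\beta_0=0$ and computes
\[
f_i=\max\{-2,\min(2,V^\top\beta_i)\},\qquad
\beta_i=\beta_{i-1}+\gamma V(X_i)\{U_i-A_if_{i-1}(X_i)\}.
\]
It records the offset functions $w_i:=f_i-V^\top\beta_i$. A \emph{replay} on another block starts from $\beta'_0=0$ and computes
\[
f'_i=V^\top\beta'_i+w_i,\qquad
\beta'_i=\beta'_{i-1}+\gamma V(X_i)\{U_i-A_if'_{i-1}(X_i)\}.
\]
Its output is $F:=B^{-1}\sum_{i=0}^{B-1}f'_i$. Moments of a replay are always conditional on the pilot. Let $R:=m-\E F$, and let $\nu_1,\nu_2,\ldots$ be the eigenvalues of $\Sigma$.

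\begin{lemma}\label{lem:sgd}
With probability $1-O(\exp(-c\ell^2))$ over the pilot, the following hold for every bounded function $a$.
\begin{enumerate}[itemsep=0ex,label=(\alph*)]
\item $\|R\|\lesssim\Delta(m)$, $\ |\ip VR|\lesssim\sqrt\lambda\,\Delta(m)$, and $|\ip aR|\lesssim\Delta(a)\Delta(m)$.
\item $\sup_x\E F(x)^2\lesssim1$, $\ \sup_x\Var F(x)\lesssim\gamma$, $\ \Var\ip aF\lesssim\|a\|^2/B$, and
\[
\E\|F-\E F\|^2\lesssim B^{-1}\sum_j\min(1,\nu_j/\lambda).
\]
\item With $\PP_B$ taken over the replay block,
\[
\Var\{\ip aF-\PP_B(a\varepsilon)\}\lesssim B^{-1}\big[\Delta(a)^2+\|a\|_\infty^2\{\Delta(m)^2+\gamma\}\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the mean of the replay is close to the pilot.}
Put $\bar\beta_i=\E\beta'_i$, $\bar f_i=V^\top\bar\beta_i+w_i$ and $R_i=m-\bar f_i$. Then $\bar\beta_i=\bar\beta_{i-1}+\gamma\ip V{R_{i-1}}$. The centered updates of the pilot,
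\[
\zeta_i:=V(X_i)\{U_i-A_if_{i-1}(X_i)\}-\ip V{m-f_{i-1}},
\]
are martingale differences. Define $\zeta'_i$ in the same way for the replay. The offsets cancel in $f_i-\bar f_i$ and in $f'_i-\bar f_i$, so
\begin{equation}\label{eq:mart}
\beta_i-\bar\beta_i=\gamma\sum_{j=1}^i(I-\gamma\Sigma)^{i-j}\zeta_j,\qquad
\beta'_i-\bar\beta_i=\gamma\sum_{j=1}^i(I-\gamma\Sigma)^{i-j}\zeta'_j .
\end{equation}
Since $0\preceq\Sigma\preceq I$, we also have
\begin{equation}\label{eq:geom}
\gamma\sum_{j\ge0}(I-\gamma\Sigma)^{2j}\Sigma\preceq I .
\end{equation}
For the pilot, $|\zeta_j|\le6$ and the conditional covariance of $\zeta_j$ is at most $C\Sigma$. For fixed $i$ and $x$, the difference $f_i(x)-\bar f_i(x)$ is therefore a martingale sum with increments at most $b=6\gamma$ and predictable variation at most $v=C\gamma$. The inequality of Freedman (1975) bounds the probability that such a sum exceeds $y$ in absolute value by $2\exp\{-y^2/(2v+2by)\}$. At $y=1/2$ this is at most $2\exp(-c\ell^2)$. The function $f_i-\bar f_i$ has Lipschitz constant at most $6\gamma Bn^C$. A union bound over $i$ and a grid of polynomial size gives
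\begin{equation}\label{eq:close}
\max_{i\le B}\|f_i-\bar f_i\|_\infty\le1
\end{equation}
with the stated probability. From now on we fix a pilot that satisfies \eqref{eq:close}.

In particular $|\bar f_i|\le3$. If $w_i(x)<0$, then $f_i(x)=2$ and $\bar f_i(x)\ge1$. If $w_i(x)>0$, then $\bar f_i(x)\le-1$. Since $|m(X)|\le1$, it follows that $\ip{R_i}{w_i}\ge0$.

\medskip\noindent\emph{Step 2: proof of (a).}
Fix $\beta$ and put $D=m-V^\top\beta$, so that $V^\top(\bar\beta_i-\beta)=D-R_i-w_i$. Using $|\ip V{R_i}|\le\|R_i\|$ and $\gamma\le1/2$,
\begin{align*}
|\bar\beta_{i+1}-\beta|^2-|\bar\beta_i-\beta|^2
&\le2\gamma\ip{R_i}{D-R_i-w_i}+\gamma^2\|R_i\|^2\\
&\le\gamma\|D\|^2-\tfrac\gamma2\|R_i\|^2 .
\end{align*}
Sum over $0\le i<B$, multiply by $\lambda$, and optimize over $\beta$. This gives
\begin{equation}\label{eq:regret}
\frac1B\sum_{i=0}^{B-1}\|R_i\|^2\le2\Delta(m)^2,\qquad\sqrt\lambda\,|\bar\beta_B|\le2\Delta(m).
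\end{equation}
As $R$ is the average of the $R_i$ and $\ip VR=\lambda\bar\beta_B$, the first two claims follow. The third follows from $|\ip aR|\le\|a-V^\top\beta\|\,\|R\|+|\beta|\,|\ip VR|$.

\medskip\noindent\emph{Step 3: proof of (b).}
Suppose that $\sup_x\E f'_j(x)^2\le10$ for all $j<i$. Then $\E(\zeta'_j\zeta_j'^\top)\preceq C\Sigma$ for $j\le i$. By \eqref{eq:mart} and \eqref{eq:geom}, $\Var f'_i(x)\le C\gamma\le1$, and hence $\E f'_i(x)^2\le10$. By induction these bounds hold for all $i$, which proves the first two claims.

The operator $Tf:=V^\top\ip Vf$ is self-adjoint and has the same nonzero eigenvalues as $\Sigma$. Put
\[
a_k:=a-(I-\gamma T)^ka=\gamma\sum_{i=0}^{k-1}V^\top(I-\gamma\Sigma)^i\ip Va .
\]
Summing \eqref{eq:mart} over $i$ gives the martingale representation
\begin{equation}\label{eq:weights}
\ip a{F-\E F}=\frac1B\sum_{j=1}^B\Big[a_{B-j}(X_j)\{U_j-A_jf'_{j-1}(X_j)\}-\ip{a_{B-j}}{m-f'_{j-1}}\Big].
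\end{equation}
Its variance is at most $CB^{-1}\max_{k<B}\|a_k\|^2\le C\|a\|^2/B$. If $a$ is a unit eigenfunction of $T$ with eigenvalue $\nu>0$, then $\|a_k\|=1-(1-\gamma\nu)^k\le\min(1,\nu/\lambda)$. Since $F-\E F$ lies in the range of $T$, summing over an orthonormal eigenbasis proves the last claim.

\medskip\noindent\emph{Step 4: proof of (c).}
After $\PP_B(a\varepsilon)$ is subtracted from \eqref{eq:weights}, the $j$th summand is the conditionally centered version of
\[
(a_{B-j}-a)(X_j)\{U_j-A_jf'_{j-1}(X_j)\}-A_ja(X_j)(f'_{j-1}-m)(X_j).
\]
Its second moment is at most $C\|a_{B-j}-a\|^2+C\|a\|_\infty^2(\|R_{j-1}\|^2+\gamma)$. The computation in Step~2, with $a$ in place of $m$ and zero offsets, gives $B^{-1}\sum_{k<B}\|a-a_k\|^2\le2\Delta(a)^2$. Combining this with \eqref{eq:regret} proves (c).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:learner}}

\begin{proof}
\emph{Step 1: reduction to the bias.}
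We will use $O(\ell^4)$ blocks and the seed to choose a feature vector $V$ and a pilot. The choice will satisfy $\Delta(m)+\Delta(a)=o(1)$ and, with probability tending to one, the conclusions of Lemma~\ref{lem:sgd}. The learner $\widehat m$ is the average of the replays on all remaining blocks.

These replays are conditionally independent and use $n-o(n)$ observations. Parts (a) and (b) of the lemma give $\|\widehat m-m\|=o_\P(1)$. The average of $a\varepsilon$ over these observations differs from $\PP_n(a\varepsilon)$ by $o_\P(n^{-1/2})$, so part (c) gives
\begin{equation}\label{eq:reduce}
\ip a{\widehat m-m}-\PP_n(a\varepsilon)=-\ip aR+o_\P(n^{-1/2}).
\end{equation}
It remains to make $\ip aR$ small.

\medskip\noindent\emph{Step 2: wavelet features.}
We use the following properties of boundary-corrected wavelets (Cohen et al., 1993; Gin\'e and Nickl, 2016, Section~4.3). For every dimension $q$ and every $s_0\ge1$, there are functions $\phi_{lk}$ on $[0,1]^q$, with $l\ge0$ and $O(2^{lq})$ values of $k$ at level $l$, such that:
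\begin{itemize}[itemsep=-.3ex]
\item $|\phi_{lk}|\le1$ and $\|\phi_{lk}\|_{C^{s_0}}\lesssim2^{ls_0}$;
\item at each level, only a bounded number of them are nonzero at any point;
\item for $0<\alpha\le s_0$, every $g\in C^\alpha$ equals $\sum_{l,k}b_{lk}\phi_{lk}$ with $|b_{lk}|\lesssim2^{-l\alpha}\|g\|_{C^\alpha}$.
\end{itemize}
We take $s_0\ge\max(s,s',d)$ to be a large constant. Let $h$ be a member of $\cH$, with $q=t$, or the identity map, with $q=d$. For a cutoff $1\le N\le n$, let $\Phi_h$ be the vector of the functions $\ell^{-1}\phi_{lk}\circ h$ with $2^{lq}\le N$. Then $|\Phi_h|^2\lesssim1/\ell$, and $\Phi_h$ has a Lipschitz constant polynomial in $n$. If $V$ contains $\Phi_h$ as a subvector, truncating the wavelet expansion gives
\begin{equation}\label{eq:approx}
\Delta(g\circ h)^2\lessapprox\|g\|_{C^\alpha}^2\big\{N^{-2\alpha/q}+n^{-1}\max(1,N^{1-2\alpha/q})\big\}.
\end{equation}
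By Assumption~\ref{ass:features}(i), $m$ and $a$ have bounded $C^s$ and $C^{s'}$ norms as functions of $x$.

If $s+s'>d/2$, take $V=\Phi_{\rm id}$ with $N=n$ and run one pilot. Lemma~\ref{lem:sgd}(a) and \eqref{eq:approx} give
\[
|\ip aR|\lessapprox n^{-\min(s/d,1/2)-\min(s'/d,1/2)},
\]
and the exponent is strictly below $-1/2$. This settles that case. The construction below gives the remaining assertions for every $d$.

\medskip\noindent\emph{Step 3: candidate features.}
Put
\[
K=\min\{B/\ell^2,\,n^{2t/(4s+t)}\},\qquad r=K^{-s/t},\qquad\theta=\max(1/2,\,1-2s/t),\qquad u=\exp(\ell^{1/4}).
\]
Considering $s\le t/4$ and $s>t/4$ separately shows that
\begin{equation}\label{eq:r}
r^2\lessapprox K^\theta/n\lessapprox r^2 .
\end{equation}
The factor $u$ exceeds every fixed power of $\ell$, and it is $o(2^{c\sqrt\ell})$ for every $c>0$. All vectors $\Phi_h$ now have cutoff $N=K$, and we choose $s_0$ so large that $K^{-2s_0/d}\le1/n$. Write $K_l=2^{lt}$.

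Let $\cH_n\subset\cH$ be a net of radius $n^{-1/\min(s,s',1)}$ with at most $n^C$ elements. Replacing the feature map of $m$ or $a$ by its nearest point in $\cH_n$ changes that function by $O(1/n)$ uniformly. Call these nearest points $h_m$ and $h_a$. For $h\in\cH_n$ and a probability vector $p$ on $\cH_n$, form the concatenation
\[
V_{h,p}:=\Big(\Phi_{\rm id},\ \Phi_h,\ \big\{\sqrt{p(h')K/n}\;\Phi_{h'}\big\}_{h'\in\cH_n}\Big).
\]
It satisfies the conditions of Lemma~\ref{lem:sgd}. Because it contains $\Phi_{\rm id}$, \eqref{eq:approx} gives, for all $h$ and $p$,
\begin{equation}\label{eq:ambient}
\Delta(m)+\Delta(a)\lesssim n^{-c},\qquad\Delta(f)\lessapprox n^{-1/2}\|f\|_{C^{s_0}} .
\end{equation}
For $h=h_m$, \eqref{eq:approx} and \eqref{eq:r} also give $\Delta(m)\lessapprox r$.

The first two parts of $V_{h,p}$ have $O(K)$ coordinates, and the diagonal block of $\Sigma$ for the third part has trace at most $K/n$. Eigenvalue interlacing and $\lambda\ge1/n$ imply $\sum_j\min(1,\nu_j/\lambda)\lesssim K$. On the event of Lemma~\ref{lem:sgd}, therefore,
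\begin{equation}\label{eq:risk}
\E\|F-m\|^2\lesssim\|R\|^2+K/B .
\end{equation}

\medskip\noindent\emph{Step 4: the selection rule.}
On the first block compute, for $h'\in\cH_n$ and all $l$ with $K_l\le K$,
\[
\widehat\sigma_{lk}^2(h'):=K_l^{-1}+\PP_B\{A\,\phi_{lk}(h'(X))^2\},\qquad
\Psi_{h',l}:=\big(\phi_{lk}\circ h'/\widehat\sigma_{lk}(h')\big)_k .
\]
Start with $p$ uniform and perform $\ell^2$ rounds. Each round uses a fresh pilot block and $\ell^2$ fresh groups of four blocks.

For every $h\in\cH_n$, run a pilot with features $V_{h,p}$ on the pilot block. In each group, the first two blocks give replays $F_h$ and $F'_h$. With $\PP_B$ and $\PP'_B$ the empirical measures of the other two blocks, compute
\begin{align*}
L(h)&:=\PP_B\{AF_hF'_h-U(F_h+F'_h)\},\\
Q(h,h',l):&=\big[\PP_B\{\Psi_{h',l}(U-AF_h)\}\big]^\top\big[\PP'_B\{\Psi_{h',l}(U-AF'_h)\}\big].
\end{align*}
Medians below are taken over the groups. Call $h$ \emph{admissible} if the median of $L(h)-L(h'')$ is at most $ur^2$ for every $h''\in\cH_n$. Say that $h$ \emph{flags} $h'$ if the median of $Q(h,h',l)$ exceeds $uK_l^\theta/n$ for some $l$ with $K_l\le K$.

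The round selects an admissible $h$ whose flagged set has the smallest $p$-mass, or an arbitrary $h$ if none is admissible. It stores $V_{h,p}$ and the corresponding pilot. It then doubles $p$ on the flagged set and renormalizes. After the last round, one round is drawn uniformly at random, and its stored features and pilot are used in Step~1. No part of the procedure uses $X_i$ when $A_i=U_i=0$.

\medskip\noindent\emph{Step 5: accuracy of the tests.}
Bounded overlap of the wavelets gives $\sum_k\widehat\sigma_{lk}^2(h')\lesssim1$. Also $\|\phi_{lk}\circ h'\|^2\le2\widehat\sigma_{lk}^2(h')$ for all indices, with probability $1-o(1)$. Indeed, this is trivial when the left side is at most $K_l^{-1}$. Otherwise the Chernoff bound shows that it fails with probability at most $\exp\{-B/(8K_l)\}\le\exp(-\ell^2/8)$. On this event, bounded overlap gives
\begin{equation}\label{eq:bessel}
\|b^\top\Psi_{h',l}\|\lesssim|b|\qquad\text{for all vectors }b.
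\end{equation}

Fix a round. Condition on the earlier data and on pilots for which Lemma~\ref{lem:sgd} holds. Put $R_h=m-\E F_h$, $D=F_h-m$ and $D'=F'_h-m$. Then
\[
\widetilde L(h):=L(h)-\PP_B(Am^2-2Um)=\PP_B\{ADD'-\varepsilon(D+D')\},
\]
and the subtracted term does not depend on $h$. Given the replays, $\widetilde L(h)$ has mean $\ip D{D'}$. By Lemma~\ref{lem:sgd}(b) and the independence of $D$ and $D'$, both the variance of this conditional mean and the expected conditional variance are $O(\E\|D\|^2/B)$. By \eqref{eq:risk},
\[
\E\widetilde L(h)=\|R_h\|^2,\qquad\Var\widetilde L(h)\lesssim\|R_h\|^2/B+K/B^2 .
\]
The two vectors in $Q(h,h',l)$ are independent, have dimension $O(K_l)$, and have mean $z:=\ip{\Psi_{h',l}}{R_h}$. Their common covariance matrix $\Omega$ satisfies $\Omega\preceq(C/B)I$, by Lemma~\ref{lem:sgd}(b) and \eqref{eq:bessel}. Hence
\[
\E Q=|z|^2,\qquad\Var Q=2z^\top\Omega z+\operatorname{tr}(\Omega^2)\lesssim|z|^2/B+K_l/B^2 .
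\]
By Chebyshev's inequality, each of the bounds
\begin{equation}\label{eq:tests}
\big|\widetilde L(h)-\|R_h\|^2\big|\le\tfrac12\|R_h\|^2+C\sqrt K/B,\qquad
\big|Q-|z|^2\big|\le\tfrac12|z|^2+C\sqrt{K_l}/B
\end{equation}
holds in a given group with probability at least $9/10$. By Hoeffding's inequality, any two such bounds hold together in a strict majority of the groups, except with probability $\exp(-c\ell^2)$. There are only polynomially many rounds, pilots and pairs of bounds. With probability $1-o(1)$, therefore, Lemma~\ref{lem:sgd} holds for every pilot and every median obeys the bounds implied by \eqref{eq:tests}. We work on this event.

\medskip\noindent\emph{Step 6: each candidate is rarely flagged.}
Lemma~\ref{lem:sgd}(a) gives $\|R_{h_m}\|^2\lessapprox r^2$, and \eqref{eq:r} gives $\sqrt K/B\lessapprox r^2$. By \eqref{eq:tests}, $h_m$ is admissible in every round. Comparing an admissible $h$ with $h''=h_m$, and using the second bound in \eqref{eq:tests}, we get
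\begin{equation}\label{eq:certified}
\|R_h\|^2\lesssim ur^2,\qquad|\ip{\Psi_{h',l}}{R_h}|^2\lesssim uK_l^\theta/n\quad(K_l\le K),
\end{equation}
whenever $h$ is admissible and does not flag $h'$.

Lemma~\ref{lem:sgd}(a) also gives $|\ip{V_{h_m,p}}{R_{h_m}}|^2\lessapprox r^2/n$. Keeping only the third part of this vector,
\[
\sum_{h'}p(h')\,|\ip{\Phi_{h'}}{R_{h_m}}|^2\lessapprox r^2/K\lessapprox K^{\theta-1}/n .
\]
Now use Markov's inequality, $\widehat\sigma_{lk}^2\ge K_l^{-1}$ and $\theta\le1$. For all $h'$ outside a set of $p$-mass at most $1/\ell$, and all $l$ with $K_l\le K$,
\[
|\ip{\Psi_{h',l}}{R_{h_m}}|^2\le\ell^2K_l\,|\ip{\Phi_{h'}}{R_{h_m}}|^2\lessapprox K_lK^{\theta-1}/n\le K_l^\theta/n .
\]
By \eqref{eq:tests}, $h_m$ flags no such $h'$. The selected $h$ therefore flags a set of $p$-mass at most $1/\ell$ in every round.

Without renormalization, the total weight grows by a factor of at most $1+1/\ell$ per round. If $h_a$ is flagged by the selected map in $J$ rounds, then
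\[
2^J/|\cH_n|\le(1+1/\ell)^{\ell^2}\le\exp(\ell),
\]
so $J\lesssim\ell$. Thus $h_a$ is flagged in the randomly drawn round with probability $O(1/\ell)$. With probability $1-o(1)$, the final residual $R$ satisfies \eqref{eq:certified} with $h'=h_a$.

\medskip\noindent\emph{Step 7: the bias.}
Write $a=g\circ h_a+O(1/n)$, where $g=\sum b_{lk}\phi_{lk}$ and $|b_{lk}|\lesssim K_l^{-s'/t}$. We split the levels into three ranges.

The levels $l\le\sqrt\ell$ sum to a function of $x$ with $C^{s_0}$ norm at most $n^{o(1)}$. By Lemma~\ref{lem:sgd}(a) and \eqref{eq:ambient}, they contribute at most $n^{-1/2-c+o(1)}$ to $|\ip aR|$.

A level with $l>\sqrt\ell$ and $K_l\le K$ contributes at most
\[
\Big\{\sum_kb_{lk}^2\,\widehat\sigma_{lk}^2(h_a)\Big\}^{1/2}|\ip{\Psi_{h_a,l}}R|\lesssim\sqrt{u/n}\;K_l^{\theta/2-s'/t}.
\]
The levels with $K_l>K$ together contribute at most
\[
CK^{-s'/t}\|R\|\lessapprox\sqrt{u/n}\;K^{\theta/2-s'/t}.
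\]

The inequality $s'/t>\theta/2$ holds exactly when $s'>t/4$ and $s+s'>t/2$. In that case the middle levels form a geometric series with sum $O(\sqrt{u/n}\,2^{-c\sqrt\ell})$, and $\ip aR=o(n^{-1/2})$. Otherwise \eqref{eq:r} gives
\[
|\ip aR|\le n^{o(1)}K^{-(s+s')/t}=n^{-\kappa(s,s')+o(1)} .
\]
Substitution into \eqref{eq:reduce} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:imp}}

\begin{proof}
Fix $\omega$. By overlap, $\rho_\omega$ and $1/\pi_\omega$ belong to $\cF(s_e)$ after enlarging $C_0$. Apply Proposition~\ref{prop:learner} with
\[
(A,U)=(\delta_\omega,\delta_\omega Y),\qquad m=m_\omega,\qquad a=\rho_\omega,\qquad(s,s')=(s_m,s_e).
\]
Units in the other arm have $A=U=0$, so the resulting $\widehat m_\omega$ is allowed by Definition~\ref{def:imp}. With $\varepsilon=\delta_\omega\{Y-m_\omega(X)\}$,
\[
\widehat\mu_\omega-\PP_ng_\omega=\PP_n\{(1-\delta_\omega)(\widehat m_\omega-m_\omega)\}-\PP_n(\rho_\omega\varepsilon).
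\]
Condition on the assignments, the seed and the data of arm $\omega$. The remaining covariates are then independent draws from the law of $X$ given $W\ne\omega$. Since $\E\{(1-\delta_\omega)f(X)\}=\ip{\rho_\omega}f$, the first term on the right has conditional mean
\[
\frac{\PP_n(1-\delta_\omega)}{\E(1-\delta_\omega)}\ip{\rho_\omega}{\widehat m_\omega-m_\omega}
=\ip{\rho_\omega}{\widehat m_\omega-m_\omega}+o_\P(n^{-1/2}).
\]
Its conditional variance is $O(\|\widehat m_\omega-m_\omega\|^2/n)=o_\P(1/n)$. Hence $\widehat\tau-\tau=\PP_n\psi+o_\P(n^{-\kappa})$ for every $\kappa$ covered by Proposition~\ref{prop:learner}. This proves (i), and shows that $\kappa_{\rm imp}\ge\kappa(s_m,s_e)$ for every $d$.

Part (ii) follows from Proposition~\ref{prop:lowall} if $S<t/2$. If $s_e<t/4$ and $S<d/2$, then $4S<\min(4s_m+t,2S+d)$, and it follows from Proposition~\ref{prop:lowimp}.

For (iii), Proposition~\ref{prop:lowall} gives $\kappa_{\rm imp}\le\min(1/2,S/t)$. It remains to consider the case $2S/(4s_m+t)<1/2$, that is, $s_e<t/4$. The condition $d\ge t+2(s_m-s_e)$ then implies both $2S<d$ and $4s_m+t\le2S+d$. Proposition~\ref{prop:lowimp} gives $\kappa_{\rm imp}\le2S/(4s_m+t)$.
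\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
We construct a second estimator by exchanging the roles of the two nuisance functions. Split the sample into halves with empirical measures $\PP^{(1)}$ and $\PP^{(2)}$. On the first half, apply Proposition~\ref{prop:learner} with
\[
(A,U)=(\delta_\omega,c_e),\qquad m=c_e/\pi_\omega,\qquad a=m_\omega,\qquad(s,s')=(s_e,s_m),
\]
and divide the output by $c_e$. The resulting function $\widehat w$ satisfies $\|\widehat w-1/\pi_\omega\|=o_\P(1)$. Conditioning on the first half and then using \eqref{eq:implicit},
\begin{align*}
\PP^{(2)}(\delta_\omega\widehat wY)
&=\PP^{(2)}(\delta_\omega Y/\pi_\omega)+\ip{m_\omega}{\widehat w-1/\pi_\omega}+o_\P(n^{-1/2})\\
&=\PP^{(2)}(\delta_\omega Y/\pi_\omega)+\PP^{(1)}\{m_\omega(1-\delta_\omega/\pi_\omega)\}+o_\P(n^{-\kappa}).
\end{align*}
Exchanging the halves and averaging gives $\PP_ng_\omega+o_\P(n^{-\kappa})$. The difference of these estimators between the arms shows that $\kappa_{\rm all}\ge\kappa(s_e,s_m)$, and it is efficient if $S>t/2$ and $s_m>t/4$.

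Using this estimator or the imputation estimator, we may take $s=\min(s_m,s_e)$ and $s'=\max(s_m,s_e)$. If $s\le t/4$, then $2S/(4s+t)\ge S/t$. If $s>t/4$, then $s'>t/4$ and $2S/(4s+t)>1/2$. In both cases $\kappa(s,s')=\min(1/2,S/t)$, which matches Proposition~\ref{prop:lowall}. Finally, $S>t/2$ implies $s'>t/4$, so the chosen estimator is then efficient.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{Advances in Neural Information Processing Systems}, 26.
\item Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics}, 61.
\item Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Review of Economic Studies}, 81.
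\item Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Annals of Statistics}, 31.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21.
\item Cohen, A., Daubechies, I., and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Applied and Computational Harmonic Analysis}, 1.
\item Farrell, M. H., Liang, T., and Misra, S. (2021). Deep neural networks for estimation and inference. \emph{Econometrica}, 89.
\item Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Annals of Probability}, 3.
\item Freund, Y. and Schapire, R. E. (1999). Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29.
\item Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.
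\item Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66.
\item Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.
\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49.
\item Hu, L., Peale, C., and Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. \emph{Algorithmic Learning Theory}.
\item Imbens, G. W., Newey, W. K., and Ridder, G. (2005). Mean-square-error calculations for average treatment effects. Working paper.
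\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kakade, S. M., Kalai, A. T., Kanade, V., and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. \emph{Advances in Neural Information Processing Systems}, 24.
\item Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proceedings of the National Academy of Sciences}, 119.
\item Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Liu, L., Mukherjee, R., and Robins, J. M. (2020). On nearly assumption-free tests of nominal confidence interval coverage for causal parameters estimated by machine learning. \emph{Statistical Science}, 35.
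\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30.
\item Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89.
\item Robins, J., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007). Comment: performance of double-robust estimators when ``inverse probability'' weights are highly variable. \emph{Statistical Science}, 22.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62.
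\item Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}}

\end{document}
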